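\documentclass[fleqn,preprint,12pt,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Random signs remove the square-root bottleneck from binary sensing matrices: Kashin's theorem on an arbitrary support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary matrix with $M$ columns, $k$ ones per column and column overlaps at most $r$ recovers vectors of sparsity about $k/r$, and in general no more. We show that once its ones are given random signs, basis pursuit recovers all vectors of sparsity about $k^{2}/(r\ln(e+Mr/k^{2}))$, stably and robustly in $\ell_2$. This holds for every such matrix. DeVore's matrices of fixed degree with $m$ rows thus pass from sparsity $\sqrt m$ to the optimal order $m/\ln(eM/m)$, with no increase in size, density or coherence. The result follows from one inequality, valid for every pattern of zeros, which reduces to the theorem of Kashin, Garnaev and Gluskin when there are no zeros. The same inequality lowers the expansion needed for $\ell_1$ recovery from nearly $k$ to $O(\sqrt{k\ln M})$, and we show that the exponent $1/2$ is sharp.
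\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed Sensing (CS) recovers a vector $x\in\R^{M}$ with at most $s$ nonzero entries from $m<M$ linear measurements. A dense random matrix does this for all such $x$ when $s$ is of the order $m/\ln(eM/m)$, and no matrix does better \cite{FR}. For storage and computation one prefers a matrix with entries $0,1$ or $0,\pm1$, whose nonzero entries are few and lie in known positions.

Many such matrices have been constructed. R. DeVore \cite{DeVore} used polynomials of degree at most $r$ over $\mathbb F_p$ to obtain binary matrices of size $p^{2}\times p^{r+1}$. S. Li et al.\ \cite{Li} used algebraic curves, A. Amini and F. Marvasti \cite{Amini} used optical orthogonal codes, and R. R. Naidu et al.\ \cite{Euler} used Euler squares. P. Sasmal et al.\ \cite{Sasmal} combined existing binary matrices into sparser ones of general row size, and changed signs to make them ternary. All these constructions rest on coherence. With $k$ ones per column and overlaps at most $r$, coherence guarantees recovery for $s$ of the order $k/r$, which is $O(\sqrt m)$ when $M\ge2m$. For DeVore's matrices recovery really does fail at $s=\sqrt m$. The sign rule of \cite[Section 5.1]{Sasmal} multiplies whole rows by $-1$, so it leaves the null space unchanged. This raises the question of how much can be gained by signing a given binary matrix.

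The known ways past $\sqrt m$ do not answer it. J. Bourgain et al.\ \cite{BDFKK} and, recently, C. K\"ummerle and D. G. Mixon \cite{KM} gave explicit matrices with the restricted isometry property (RIP) of higher order. But the RIP of order $s$ requires about $\min\{s,M/m\}$ nonzero entries in a column \cite{Chandar,NN}. R. Berinde et al.\ \cite{Berinde} proved $\ell_1$ recovery for binary matrices in which small sets of columns have almost disjoint supports. This needs $s\le m/k$, which is again $\sqrt m$ for DeVore's matrices. The sparse random matrices of \cite{GLW,GMM} have supports chosen for the purpose. The small-ball method \cite{LM,DLR} avoids the RIP, but it asks each row to detect each vector with a fixed probability, whereas a sparse row misses most coordinates.

Random signs on a fixed support were proposed for CS by W. Lu et al.\ \cite{Lu}, who reported good numerical performance. D. M. Kane and J. Nelson \cite{KN} proved that randomly signed code matrices preserve the norm of any fixed vector with high probability. To our knowledge, no earlier result guarantees recovery of all $s$-sparse vectors, for $s$ beyond the order $k$, from the column weight and overlap alone.

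Our results are as follows.
\begin{itemize}
\item Let $\Phi$ be a random signing of \emph{any} binary matrix, and let $z^{(i)}$ be the restriction of $z$ to the support of row $i$. With high probability, every null vector $z$ of $\Phi$ satisfies
\begin{equation}\label{eq:intro}
\sum_{i=1}^{m}\frac{\|z^{(i)}\|_2^{2}}{\|z^{(i)}\|_1}\le C\ln(eM)\,\|z\|_1,
\end{equation}
where $C$ is an absolute constant. Theorem~\ref{thm:main} gives this with a sharper logarithm and with a noise term.
\item Signing raises the guaranteed sparsity from $k/r$ to $k^{2}/r$, up to a logarithm (Theorem~\ref{thm:coh}). This makes DeVore's matrices of fixed degree optimal up to a constant, and gives such binary and ternary matrices for every large row size (Theorem~\ref{thm:size}).
\item After signing, expansion by a factor $C\sqrt{k\ln(eM)}$ suffices for $\ell_1$ recovery, while expansion by $\sqrt k/25$ does not (Theorem~\ref{thm:exp} and Proposition~\ref{prop:sharp}).
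\end{itemize}
The supports are deterministic. The signs are not, although $O(\log M)$ random bits per row are enough.

Section 2 recalls the facts from CS that we use. Section 3 gives the construction and proves the main inequality. Sections 4 and 5 apply it to matrices of low coherence and to weak expanders. Section 6 contains concluding remarks.

\section{Basics of Compressed Sensing}

A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $x_S$ for the restriction of $x$ to a set $S$ of coordinates, and $\sigma_s(x)$ for the $\ell_1$ distance from $x$ to the $s$-sparse vectors. Given $y$ with $\|y-\Phi x\|_2\le\delta$, basis pursuit returns a solution $\hat x$ of
\begin{equation}\label{eq:bp}
\min_{x'}\|x'\|_1\quad\mbox{subject to}\quad\|y-\Phi x'\|_2\le\delta .
\end{equation}
Put $z=\hat x-x$, and let $S$ index the $s$ entries of $x$ of largest modulus. Since $\|\hat x\|_1\le\|x\|_1$, the triangle inequality gives
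\begin{equation}\label{eq:cone}
\|z\|_1\le2\|z_S\|_1+2\sigma_s(x).
\end{equation}
The next proposition is a standard consequence; see \cite{KT,FR}.

\begin{proposition}\label{prop:bp}
Suppose that $\|z\|_2\le B\|\Phi z\|_2+\|z\|_1/(4\sqrt s)$ for all $z\in\R^M$. Then every solution of \eqref{eq:bp} satisfies $\|\hat x-x\|_2\le\sigma_s(x)/\sqrt s+4B\delta$.
\end{proposition}

\begin{proof}
We have $\|\Phi z\|_2\le2\delta$ and $\|z_S\|_1\le\sqrt s\|z\|_2$. With \eqref{eq:cone}, the hypothesis gives $\|z\|_2\le2B\delta+\|z\|_2/2+\sigma_s(x)/(2\sqrt s)$.
\end{proof}

The following limit applies to all matrices. It follows from \cite[Theorem 10.11]{FR}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. If $m<M$ and basis pursuit with $\delta=0$ recovers every $s$-sparse vector from a real $m\times M$ matrix, then $s\le Cm/\ln(eM/m)$.
\end{theorem}

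The overlap of two columns is the number of rows in which both are nonzero. The coherence of a matrix is the largest absolute inner product of two distinct normalized columns. A binary or ternary matrix with $k$ nonzero entries per column and overlaps at most $r$ has coherence at most $r/k$.

\section{Construction procedure and the main inequality}

Let $\Psi$ be an $m\times M$ matrix with entries in $[0,1]$. In the applications $\Psi$ is binary. A \emph{random signing} of $\Psi$ is a matrix
\[
\Phi_{ij}=\varepsilon_{ij}\Psi_{ij},
\]
where the rows of the sign array $(\varepsilon_{ij})$ are independent, and the signs within each row are uniform on $\{\pm1\}$ and $4$-wise independent. Fully independent signs are allowed. A cheaper choice \cite{ABI} is
\[
\varepsilon_{ij}=(-1)^{\mathrm{Tr}(a_i\xi_j+b_i\xi_j^{3})},
\]
where $\xi_1,\dots,\xi_M$ are distinct nonzero elements of $\mathbb F_{2^\ell}$, $\ell=\lceil\log_2(M+1)\rceil$, and the $a_i,b_i$ are independent and uniform in this field.

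If $\Psi$ is binary, then $\Phi$ is ternary. Stacking the positive and negative parts of $\Phi$ also gives a \emph{binary} matrix $\Phi'$ of size $2m\times M$. It has the column weights of $\Psi$, half its density and no larger overlaps, and
\begin{equation}\label{eq:split}
\|\Phi z\|_2\le\sqrt2\,\|\Phi'z\|_2\qquad(z\in\R^M).
\end{equation}

Fix a parameter $\beta\ge0$. For $z\ne0$ put $z^{(i)}=(\Psi_{ij}z_j)_{j\le M}$ and $\tau_i=\|z^{(i)}\|_1+\beta\|z\|_1$, and define
\[
V(z)=\sum_{i}\frac{\|z^{(i)}\|_2^2}{\tau_i},\qquad
F(z)=\sum_{i}\frac{(\Phi z)_i^2}{\tau_i},\qquad
L(z)=\sum_j|z_j|\ln\frac{eM|z_j|}{\|z\|_1},
\]
with $0/0=0\ln0=0$. Thus $V(z)$ is the expectation of $F(z)$. By Jensen's inequality,
\begin{equation}\label{eq:L}
1\le\frac{L(z)}{\|z\|_1}\le\ln\frac{eM\|z\|_2^2}{\|z\|_1^2}\le\ln(eM).
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every $\Psi\in[0,1]^{m\times M}$, every $\beta\ge0$ and every $t>0$. With probability at least $1-e^{-t}$, a random signing of $\Psi$ satisfies
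\[
V(z)\le C_0\bigl(F(z)+L(z)+t\|z\|_\infty\bigr)\qquad\mbox{for all }z\in\R^M\setminus\{0\}.
\]
\end{theorem}

Inequality \eqref{eq:intro} follows by taking $\beta=0$, $t=\ln(eM)$ and $\Phi z=0$.

The difficulty is that the terms of $V(z)$ occur at many scales, and the scale of each row depends on $z$. A separate union bound at each scale would lose a logarithm. We use instead an auxiliary random process that tries to guess $z$ by multiplicative updates. One relative entropy then pays for all the scales together. The updates and the potential function come from the learning algorithms of Littlestone \cite{Littlestone} and Kivinen and Warmuth \cite{KW}. Charging a run for the improbability of its choices is a form of sample compression \cite{LW}.

\subsection{An auxiliary process}

Let $K=10^4$. The state of the process consists of a vector $u\in\R^M$, nonnegative weights $q(j,\sigma)$ for $1\le j\le M$ and $\sigma=\pm1$, and a set of \emph{open} rows. Initially $u=0$, all weights equal $1/(2M)$, and all rows are open. Write
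\[
x(q)_j=q(j,1)-q(j,-1).
\]
The process knows $\Psi$ and has its own random coins. It has no access to any vector $z$. It runs in stages $l=1,2,\dots$, and during stage $l$ we write $\theta=2^{-l}$.

{\bf Step-1 (guess):} Let $\pi_l=\frac12\min\{1,(M\theta)^{-2}\}$. For each $j$, independently draw $g_j\in\{0,1,-1\}$ with probabilities $1-\pi_l,\ \pi_l/2,\ \pi_l/2$. If $u_j=0$, set $u_j=g_j\theta$.

Now go through the rows in order. Apply Steps 2--4 to each open row $i$ for which
\[
h:=\|u^{(i)}\|_2^2\ge\theta^2 .
\]

{\bf Step-2 (clip):} For each $j$ with $u_j\ne0$, put $\sigma=\sgn u_j$, replace $q(j,\sigma)$ by $\max\{q(j,\sigma),|u_j|\}$, and set $q(j,-\sigma)=0$. After this, $|x(q)_j|\ge|u_j|$ for all $j$.

{\bf Step-3 (compare):} Put
\[
Q=\beta+\sum_{j,\sigma}\Psi_{ij}\,q(j,\sigma),\qquad \kappa=\frac{Kh}{\theta},\qquad W=\max\{Q,\kappa\}.
\]
Note that $W\ge\kappa\ge K\theta$. With $\gamma=(\theta/W)^2$, choose one of three moves.
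\begin{itemize}
\item \emph{Raise}, with probability $\gamma$: multiply each $q(j,\sigma)$ by $2^{\Psi_{ij}}$ and close the row.
\item \emph{Lower}, with probability $\gamma$: multiply each $q(j,\sigma)$ by $2^{-\Psi_{ij}}$ and close the row.
\item \emph{Accept}, with probability $1-2\gamma$: go to Step 4.
\end{itemize}
We call the first two moves \emph{corrections}.

{\bf Step-4 (wait or test):} This step is used only after Accept. If $Q>\kappa$, do nothing; the row \emph{waits} and stays open. If $Q\le\kappa$, \emph{test} the row: read its signs, compute $X=(\Phi x(q))_i$, and close it. The test is a \emph{success} if $|X|\ge\sqrt h/2$. In that case multiply each $q(j,\sigma)$ by
\[
\exp(-\eta\,\sigma\,\Phi_{ij}\sgn X),\qquad\mbox{where }\eta=\frac{\sqrt h}{8\kappa}=\frac{\theta}{8K\sqrt h}\le1 .
\]

Let $N_l$ and $N_l^{+}$ be the numbers of tests and of successes in stages $1,\dots,l$.

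\begin{lemma}\label{lem:mart}
With probability at least $1-e^{-t}$, the matrix $\Phi$ is such that
\begin{equation}\label{eq:good}
\E_{\rm coins}\exp\bigl(N_l/9-N_l^{+}\bigr)\le2^{l}e^{t}\qquad\mbox{for all }l\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Regard both $\Phi$ and the coins as random. The signs of a row are read only when it is tested, and this happens at most once. So, conditionally on the history before a test, the signs of the tested row have their original distribution. By Step 2 and $4$-wise independence, the conditional moments satisfy
\[
\E X^2=\|x(q)^{(i)}\|_2^2\ge h,\qquad \E X^4\le3(\E X^2)^2 .
\]
By the Paley--Zygmund inequality, the test succeeds with conditional probability at least $(3/4)^2/3=3/16$. Each test therefore multiplies $\exp(N_l/9-N_l^+)$ by a factor of conditional mean at most
\[
e^{1/9}\Bigl(1-\tfrac3{16}(1-e^{-1})\Bigr)<1 .
\]
Hence $\E\exp(N_l/9-N_l^+)\le1$. By Markov's inequality over $\Phi$, the bound \eqref{eq:good} fails for a given $l$ with probability at most $2^{-l}e^{-t}$. Now sum over $l$.
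\end{proof}

\subsection{The run that follows a given vector}

Fix $\Phi$ satisfying \eqref{eq:good}. The rest of the proof is deterministic. Let $z$ be any vector with $\|z\|_1=1$; it may depend on $\Phi$. Write $V,F,L$ for $V(z),F(z),L(z)$, and put $v_i=\|z^{(i)}\|_2^2/\tau_i$.

The \emph{run of $z$} is the run of the process in which the coins fall as follows.
\begin{itemize}
\item In Step 1, $g_j=\sgn z_j$ if $\theta<|z_j|\le2\theta$, and $g_j=0$ otherwise.
\item In Step 3, the move is Raise if $\tau_i>2W$. It is Lower if $Q>\kappa$ and $\tau_i<Q/2$. Otherwise it is Accept.
\end{itemize}
After Step 1 of any stage of this run, $u_j=0$ whenever $|z_j|\le\theta$. For the other $j$, $u_j$ has the sign of $z_j$ and $|u_j|<|z_j|\le2|u_j|$. Moreover,
\begin{equation}\label{eq:accept}
\tau_i\le2\kappa\ \mbox{ at a test},\qquad\quad \kappa/2<Q/2\le\tau_i\le2Q\ \mbox{ at a wait}.
\end{equation}
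For this run define
\[
T=\sum_{\rm tests}\theta,\qquad T^{+}=\sum_{\rm successes}\theta,\qquad U=\sum_{\rm corrections}W,
\]
where $\theta$ and $W$ have their values at the time of the event. Each sum has at most $m$ terms.

\begin{lemma}\label{lem:V}
$V\le10T+U$.
\end{lemma}

\begin{proof}
Suppose that $v_i>0$ and that row $i$ is open at the end of a stage. Separating the coordinates with $|z_j|\le\theta$ from the others gives
\[
\|z^{(i)}\|_2^2\le4h+\theta\tau_i .
\]
If $h<\theta^2$, then $h\le\theta\sqrt h\le\theta\|z^{(i)}\|_2\le\theta\tau_i$. Otherwise the row waited, and \eqref{eq:accept} gives $h=\theta\kappa/K\le\theta\tau_i$. In both cases $v_i\le5\theta$.

It follows that the row is closed at some stage, and that $v_i\le10\theta$ for the value of $\theta$ at that stage. (At the first stage this holds because $v_i\le1$.) A row is closed by a test or by a correction, and at a correction $10\theta\le W$. Summing over the rows proves the lemma.
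\end{proof}

\begin{lemma}\label{lem:pot}
$\dfrac{T^{+}}{32K}+\dfrac U7\le L+F$.
\end{lemma}

\begin{proof}
Put $p(j,\sigma)=\max\{\sigma z_j,0\}$ and
\[
D(q)=\sum_{j,\sigma}\Bigl(p(j,\sigma)\ln\frac{p(j,\sigma)}{q(j,\sigma)}-p(j,\sigma)+q(j,\sigma)\Bigr)\ge0 .
\]
Initially $D=\sum_j|z_j|\ln(2M|z_j|)\le L$. In the run of $z$, Step 2 moves weights towards the corresponding values of $p$ without passing them, so it does not increase $D$. Multiplying the weights by factors $e^{a(j,\sigma)}$ decreases $D$ by exactly
\begin{equation}\label{eq:drop}
\sum_{j,\sigma}p(j,\sigma)a(j,\sigma)-\sum_{j,\sigma}q(j,\sigma)\bigl(e^{a(j,\sigma)}-1\bigr).
\end{equation}

\textbf{Case 1: Raise.} We have $2^w-1\le w$ on $[0,1]$, and $\tau_i>2W\ge2Q$. So \eqref{eq:drop} is at least
\[
(\tau_i-\beta)\ln2-(Q-\beta)\ge(2\ln2-1)W\ge W/7 .
\]

\textbf{Case 2: Lower.} We have $1-2^{-w}\ge w/2$ on $[0,1]$, and $\tau_i<Q/2=W/2$. So \eqref{eq:drop} is at least
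\[
\tfrac12(Q-\beta)-(\tau_i-\beta)\ln2\ge\tfrac12(1-\ln2)W\ge W/7 .
\]

\textbf{Case 3: a success.} Since $e^a\le1+a+a^2$ for $|a|\le1$, the expression \eqref{eq:drop} is at least
\[
\eta|X|-\eta^2Q-\eta|(\Phi z)_i| .
\]
Here $\eta|X|\ge h/(16\kappa)$ and $\eta^2Q\le\eta^2\kappa=h/(64\kappa)$. Also $\eta|(\Phi z)_i|\le\eta^2\kappa+(\Phi z)_i^2/(4\kappa)$. By \eqref{eq:accept}, the decrease is at least
\[
\frac{h}{32\kappa}-\frac{(\Phi z)_i^2}{4\kappa}\ge\frac{\theta}{32K}-\frac{(\Phi z)_i^2}{\tau_i}.
\]

Each row falls under these cases at most once, and the total decrease of $D$ is at most $L$. Adding the estimates proves the lemma.
\end{proof}

Define the \emph{cost} of a random choice to be minus the logarithm of its probability, given the earlier choices. Let $c_l$ be the total cost of the choices made in stage $l$ of the run of $z$.

\begin{lemma}\label{lem:cost}
$\displaystyle\sum_{l\ge1}2^{-l}c_l\le7L+U+\frac{4T}{K^2}+\frac{11V}{K}$.
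\end{lemma}

\begin{proof}
We multiply each cost by the current value of $\theta$ and treat each kind of choice in turn. We use $-\ln(1-w)\le2w$ for $0\le w\le1/2$, and write $\ln_+=\max\{\ln,0\}$.

\emph{Guesses.} Each $j$ with $z_j\ne0$ receives one nonzero guess, at a stage with $\theta<|z_j|$. Its cost is $\ln(2/\pi_l)=\ln4+2\ln_+(M\theta)$. Since $w\ln(Mw)\ge-1/(eM)$ for $w\ge0$, we have $\sum_j|z_j|\ln_+(M|z_j|)\le L-1+1/e$. So the nonzero guesses contribute at most $2L+1$. The zero guesses contribute at most
\[
\sum_{l}2^{-l}\cdot2M\pi_l=\sum_l\min\{M2^{-l},\,2^{l}/M\}\le4 .
\]
The total is at most $7L$, because $L\ge1$.

\emph{Corrections.} Each contributes $2\theta\ln(W/\theta)\le W$. The total is at most $U$.

\emph{Accept followed by a test.} Each contributes at most $4\gamma\theta\le4\theta/K^2$. The total is at most $4T/K^2$.

\emph{Accept followed by a wait.} Here $W=Q$. We have $Q\ge K\theta$, and $Q\ge\tau_i/2$ by \eqref{eq:accept}. So the contribution is at most
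\[
4\gamma\theta=\frac{4\theta^3}{Q^2}\le\frac{8\theta^2}{K\tau_i}.
\]
Row $i$ waits at most once per stage, and only when $\theta^2\le h\le\|z^{(i)}\|_2^2$. The sum of $\theta^2$ over these stages is at most $\frac43\|z^{(i)}\|_2^2$. Hence row $i$ contributes at most $11v_i/K$, and the total is at most $11V/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mart} and homogeneity, it suffices to treat $\Phi$ and $z$ as fixed above. The coins follow the run of $z$ through stage $l$ with probability $\exp(-c_1-\dots-c_l)$. So \eqref{eq:good} implies that, in this run,
\[
N_l/9\le N_l^{+}+c_1+\dots+c_l+l\ln2+t .
\]
If $2^{-l}\ge\|z\|_\infty$, then $u=0$ and $N_l=0$, so the term $t$ may be dropped. Multiply by $2^{-l-1}$ and sum over $l\ge1$. An event of stage $l$ receives total weight $2^{-l}$, and therefore
\[
T/9\le T^{+}+\sum_l2^{-l}c_l+1+t\|z\|_\infty .
\]
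Put $\Delta=L+F\ge1$. Lemma~\ref{lem:pot} gives $T^+\le32K\Delta$ and $U\le7\Delta$. Lemma~\ref{lem:V} gives $11V/K\le110T/K+U$. Together with Lemma~\ref{lem:cost}, these yield
\[
\Bigl(\frac19-\frac4{K^2}-\frac{110}K\Bigr)T\le(32K+22)\Delta+t\|z\|_\infty .
\]
For $K=10^4$ the coefficient of $T$ exceeds $1/10$. Since $V\le10T+7\Delta$, the theorem follows.
\end{proof}

\subsection{Example}

Let $\Psi$ be the all-ones matrix with $m<M$, let $\beta=0$ and $t=1$, and let $\Phi z=0$. Put $a=\|z\|_2^2/\|z\|_1^2$. Theorem~\ref{thm:main} and \eqref{eq:L} give $ma\le C_0\ln(e^2Ma)$, and hence
\[
\|z\|_2\le C\sqrt{\frac{\ln(eM/m)}{m}}\,\|z\|_1 .
\]
This is the estimate of Kashin \cite{Kashin} in the sharp form of Garnaev and Gluskin \cite{GG}. Their matching lower bound shows that the term $L(z)$ has the right order.

\section{An application to matrices of low coherence}

\begin{theorem}\label{thm:coh}
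There are absolute constants $c,C>0$ with the following property. Let $\Psi$ be any binary matrix with $M$ columns, exactly $k\ge1$ ones in each column, and overlaps at most $r$, where $r\ge1$. Put $n=k^2/r$. With probability at least $1-e^{-\sqrt n}$, a random signing $\Phi$ of $\Psi$ satisfies
\begin{equation}\label{eq:width}
\|z\|_2\le C\,\frac{\|\Phi z\|_2}{\sqrt k}+C\sqrt{\frac{\ln(e+M/n)}{n}}\;\|z\|_1\qquad\mbox{for all }z\in\R^M .
\end{equation}
In that event, for every positive integer $s\le cn/\ln(e+M/n)$, every $x\in\R^M$ and every $y$ with $\|y-\Phi x\|_2\le\delta$, basis pursuit gives
\begin{equation}\label{eq:rec}
\|\hat x-x\|_2\le\frac{\sigma_s(x)}{\sqrt s}+\frac{4C\delta}{\sqrt k}.
\end{equation}
The same conclusions hold for the binary matrix $\Phi'$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\beta=r/k$ and $t=\sqrt n$. Let $\|z\|_1=1$, and put
\[
a=\|z\|_2^2,\qquad Y=\|\Phi z\|_2^2/k,\qquad S=\{j:|z_j|>2\beta\}.
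\]

\emph{Small entries.} For each $j$, the bound on overlaps gives
\[
\sum_{i:\Psi_{ij}=1}\tau_i\le k|z_j|+r+k\beta=k(|z_j|+2\beta).
\]
By the Cauchy--Schwarz inequality, $\sum_{i:\Psi_{ij}=1}1/\tau_i\ge k/(|z_j|+2\beta)$. For $j\notin S$ this is at least $k/(4\beta)=n/4$. Hence
\[
V(z)=\sum_jz_j^2\sum_{i:\Psi_{ij}=1}\frac1{\tau_i}\ge\frac n4\|z_{S^c}\|_2^2 .
\]
Also $F(z)\le\|\Phi z\|_2^2/\beta=nY$ and $\|z\|_\infty\le\sqrt a$. Therefore
\[
\|z_{S^c}\|_2^2\le4C_0\Bigl(Y+\frac{L(z)}n+\sqrt{\frac an}\Bigr).
\]

\emph{Large entries.} We have $|S|\le k/(2r)$. By Gershgorin's theorem, the submatrix $\Phi_S$ formed by these columns has squared operator norm at most $k+r|S|\le3k/2$. For $j\in S$,
\[
|(\Phi^T\Phi z)_j|\ge k|z_j|-r\ge k|z_j|/2 .
\]
Thus $k^2\|z_S\|_2^2/4\le\|\Phi_S^T\Phi z\|_2^2\le(3k/2)\,kY$, that is, $\|z_S\|_2^2\le6Y$.

Adding the two estimates gives $a\le C_1\bigl(Y+L(z)/n+\sqrt{a/n}\bigr)$ with $C_1=4C_0+6$. By \eqref{eq:L}, the inequality $\ln(ew)\le w$ and the AM--GM inequality,
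\[
L(z)\le\ln\frac{4C_1M}{n}+\frac{na}{4C_1},\qquad \sqrt{\frac an}\le\frac a{4C_1}+\frac{C_1}n .
\]
So $a\le2C_1Y+2C_1\bigl(\ln(4C_1M/n)+C_1\bigr)/n$, which proves \eqref{eq:width}. Proposition~\ref{prop:bp} gives \eqref{eq:rec} with $c=1/(16C^2)$. The statement for $\Phi'$ follows from \eqref{eq:split} after enlarging $C$.
\end{proof}

\subsection{Example: DeVore's matrices}

Let $p$ be a prime and $1\le r<p$. DeVore's matrix has a row for each $(a,b)\in\mathbb F_p^2$ and a column for each polynomial $f$ of degree at most $r$, with entry $1$ when $f(a)=b$. Thus $m=p^2$, $M=p^{r+1}$ and $k=p$, and the overlaps are at most $r$.

The columns of the $p$ constant polynomials add up to the all-ones vector. So do the columns of the $p$ monic linear polynomials. The unsigned matrix therefore confuses two $\sqrt m$-sparse vectors, whatever the decoder.

After signing, Theorem~\ref{thm:coh} applies with $n=m/r$. For fixed $r$, all but an $e^{-\sqrt{m/r}}$ fraction of the signings satisfy \eqref{eq:rec} for $s$ up to a constant multiple of $m/\ln(eM/m)$. By Theorem~\ref{thm:lower}, no real matrix of the same size improves this order.

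\medskip
\noindent\textbf{Remark-1:} This conclusion cannot be reached through the RIP of $\Phi/\sqrt k$. For $r\ge2$, each row has at least $m$ nonzero entries. Let $z$ copy $s$ of the signs in one row and vanish elsewhere. Then $\|\Phi z\|_2^2/k\ge(s/k)\|z\|_2^2$. So no signing has the RIP of order $2\sqrt m$ with a constant below $1$.

\subsection{Example: the composed matrices of Sasmal et al.}

For primes $p_1>p_2>r\ge2$, the matrix of \cite[Section 3.2]{Sasmal} has size $p_1p_2^2\times(p_1p_2)^{r+1}$, with $p_2$ ones per column and overlaps at most $r$. Coherence guarantees sparsity of the order $p_2/r$. After signing, Theorem~\ref{thm:coh} guarantees the order $p_2^2/(r^2\ln p_1)$.

For fixed $r$, this is within the logarithm of what the support allows. Indeed, the $p_2^{r+1}$ columns built from one column of the larger factor occupy only $p_2^2$ rows. Any real matrix on this support thus has $p_2^2+1$ linearly dependent columns.

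\subsection{General row size}

\begin{theorem}\label{thm:size}
For every $A>1$ there are $c_A,C_A>0$ such that the following holds for all sufficiently large $m$ and all $m<M\le m^A$. There are a ternary and a binary $m\times M$ matrix, each with $k\le\sqrt m$ nonzero entries per column and coherence at most $C_A/\sqrt m$, which satisfy \eqref{eq:rec} for all $s\le c_Am/\ln(eM/m)$. They are produced from $O(m\log M)$ random bits, with failure probability at most $e^{-c_A\sqrt m}$.
\end{theorem}

\begin{proof}
By Bertrand's postulate there is a prime $p$ with $m/8<p^2\le m/2$. Put $r=\lceil5A\rceil$, which is less than $p$ for large $m$. Since $m<8p^2\le p^5$, DeVore's matrix of degree $r$ has at least $M$ columns. Keep $M$ of them and apply Theorem~\ref{thm:coh}, with $k=p$ and $n=p^2/r>m/(8r)$. The matrices $\Phi$ and $\Phi'$ have at most $m$ rows and coherence at most $r/p$. Append zero rows to reach exactly $m$.
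\end{proof}

\section{Ternary matrices from weak expanders}

For a set $S$ of columns of a binary matrix, let $\Gamma(S)$ be the set of rows in which some column of $S$ has a one. We say that the matrix \emph{expands by $\alpha$ up to $s$} if $|\Gamma(S)|\ge\alpha|S|$ whenever $|S|\le s$. For unsigned matrices with $k$ ones per column, the theorem of Berinde et al.\ \cite{Berinde} asks for expansion by more than $5k/6$ up to $2s$. Much less is needed after signing.

\begin{theorem}\label{thm:exp}
Let $\Psi$ be a binary matrix with $M$ columns and at most $k$ ones per column. Suppose that it expands by $\alpha$ up to $s$, where $\alpha\ge\sqrt{128\,C_0\,k\ln(eM)}$. With probability at least $1-1/(eM)$, a random signing satisfies
\[
\|z_S\|_1\le\frac14\|z\|_1+\frac{2C_0k}{\alpha^2}\|\Phi z\|_1\qquad\mbox{for all }z\in\R^M\mbox{ and }|S|\le s .
\]
In that event, basis pursuit with $\delta=0$ gives $\|\hat x-x\|_1\le4\sigma_s(x)$ for all $x$.
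\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\beta=0$ and $t=\ln(eM)$. By expansion,
\[
\sum_i\|z^{(i)}\|_2\ge\sum_i\max_{j\in S}\Psi_{ij}|z_j|=\int_0^\infty\bigl|\Gamma(\{j\in S:|z_j|>w\})\bigr|\,dw\ge\alpha\|z_S\|_1 .
\]
Since $\sum_i\tau_i\le k\|z\|_1$, the Cauchy--Schwarz inequality gives $\alpha^2\|z_S\|_1^2\le k\|z\|_1V(z)$. Also $F(z)\le\|\Phi z\|_1$, because $|(\Phi z)_i|\le\tau_i$. With \eqref{eq:L} we obtain
\[
\|z_S\|_1^2\le\frac{C_0k}{\alpha^2}\|z\|_1\|\Phi z\|_1+\frac1{64}\|z\|_1^2 .
\]
Take square roots and use $\sqrt{ab}\le a/8+2b$. The last assertion follows from \eqref{eq:cone}.
\end{proof}

The square root of $k$ cannot be replaced by a smaller power.

\begin{proposition}\label{prop:sharp}
For every large prime $p$ there are an integer $s$ and a binary matrix, with at most $2p^5$ columns and $k=p$ ones per column, that expands by $\sqrt k/25$ up to $s$ and has the following property. With probability at least $1-4/p$, basis pursuit fails to recover some $s$-sparse vector from its random signing.
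\end{proposition}

\begin{proof}
Put $d=\lfloor\sqrt p/10\rfloor$ and $s=\lfloor p^2/(5d)\rfloor\ge2p^{3/2}-1$. Start from DeVore's matrix of degree $4$, of size $p^2\times p^5$. Add $p-d$ new rows, on which the old columns vanish. Then add $s$ new columns. Each has ones in all the new rows and in $d$ old rows, and we take these sets of old rows to be disjoint.

For a set $S$ of at most $s$ old columns, the Cauchy--Schwarz inequality gives
\[
|\Gamma(S)|\ge\frac{(p|S|)^2}{p|S|+4|S|^2}\ge\frac{p^2|S|}{5s}\ge d|S| .
\]
A set $S$ of new columns also has $|\Gamma(S)|\ge d|S|$. So the whole matrix expands by $d/2\ge\sqrt p/25$ up to $s$.

Let $\Phi_0$ be the signed DeVore block, and put $G=\Phi_0\Phi_0^T$. Its diagonal entries are $p^4$. Two distinct rows share at most $p^3$ columns, so the squared Frobenius norm of $G-p^4I$ has mean at most $p^7$. By Markov's inequality, with probability at least $1-4/p$ all eigenvalues of $G$ are at least $p^4/2$. Assume this.

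Consider the vectors in $[-1,1]^s$, indexed by the new columns, that are annihilated by the signed new rows. They form a polytope. A vertex $v$ of it has at least $s-p$ entries equal to $\pm1$, so $\|v\|_1>p^{3/2}$. The image $b$ of $v$ is supported on the old rows, and $\|b\|_2^2\le sd\le p^2/5$. The vector $w=\Phi_0^TG^{-1}b$, indexed by the old columns, has the same image, and
\[
\|w\|_1^2\le p^5\|w\|_2^2=p^5\,b^TG^{-1}b\le\tfrac25p^3<\|v\|_1^2 .
\]
Hence basis pursuit does not return the $s$-sparse vector $v$.
\end{proof}

\section{Concluding Remarks}

The column weight and the overlap of a binary matrix are easy to check, and they certify more than the coherence bound suggests. They ensure that almost every signing recovers sparsity $k^2/r$ up to a logarithm. When $k^2/r$ is comparable to the number of rows, such a signing matches a dense random matrix up to constants. This follows from Theorem~\ref{thm:main}, which makes no assumption on the support.

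We have not optimized the constants, and those given by the proof are far too large for numerical use. We also do not know how to choose the signs deterministically. For DeVore's matrices, a polynomial-time rule achieving \eqref{eq:width} would give explicit sensing matrices with the optimal number of rows.

\end{document}
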